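# A one-step proof of the sorting theorem for Cochran-Mantel-Haenszel pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Significant itemset mining with a categorical covariate is practical because a lower bound on the $p$-values in a whole branch of the search can be computed by sorting the $k$ categories. This is the main theorem behind the FACS algorithm of Papaxanthos, Llinares-López, Bodenham and Borgwardt. Its published proof first reduces an optimisation over a box to the vertices by differentiation, and then locates the best vertex by an induction with several cases.

We replace both stages by one step: move a single coordinate of an optimum to an end of its range, and use $(1+u)^2>1+2u$ for $u\neq0$. The proof needs no auxiliary result, and it covers every optimum and every way of breaking ties. The same step also removes the small-support hypothesis from the $O(k\log k)$ bound.

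## 1 Introduction

Searching all combinations of binary features for association with a class label requires exponentially many tests. Tarone [5] observed that a discrete test whose smallest possible $p$-value exceeds the significance threshold can be ignored, and Terada et al. [6] turned this into a pruning rule for itemset mining. FACS [1] carries the rule over to the Cochran-Mantel-Haenszel (CMH) test [4], which adjusts for a covariate with $k$ categories.

For the CMH test, the smallest possible $p$-value is not monotone in the support. Pruning therefore requires its minimum over a $k$-dimensional box of support vectors. Theorem 2 of [1] says that the optimum is one of $2k$ vertices, which two sorts identify. The statement is simple, but its proof occupies several pages.

*The purpose of this article is to derive the whole theorem, including the reduction to vertices, from a single chain of three inequalities.*

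Section 2 sets up the problem and reviews earlier arguments. Section 3 states the results, and Section 4 compares the proofs. Complete proofs follow in the Supplementary Material.

## 2 Problem statement and related work

Sections 2.1 and 2.2 define the optimisation problem. Section 2.3 describes what is known about it and which ideas we borrow.

### 2.1 The CMH test and its minimum attainable $p$-value

Category $j\in\{1,\dots,k\}$ contains $n_j\ge1$ observations, of which $n_{1,j}$ are positive and $n_{2,j}$ are negative. Put $\gamma_j=n_{1,j}/n_j$. Suppose that a feature combination occurs in $x_j$ observations of category $j$, and that $a_j$ of these are positive. Given $\mathbf x$, an integer vector $\mathbf a$ is *admissible* if

$$\max(0,x_j-n_{2,j})\le a_j\le\min(x_j,n_{1,j})\qquad\text{for all }j.$$

The CMH statistic, in the form used in [1], is

$$T(\mathbf a,\mathbf x)=\frac{\big(\sum_j(a_j-\gamma_jx_j)\big)^2}{D(\mathbf x)},\qquad D(\mathbf x)=\sum_jv_j(x_j),\qquad v_j(t)=\gamma_j(1-\gamma_j)\,t\Big(1-\frac t{n_j}\Big).$$

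If $D(\mathbf x)=0$, the margins force $a_j=\gamma_jx_j$ for all $j$. The numerator then vanishes too, and we set $T=0$. The minimum attainable $p$-value is

$$\Psi_{cmh}(\mathbf x)=1-F_{\chi^2_1}\Big(\max_{\mathbf a\text{ admissible}}T(\mathbf a,\mathbf x)\Big).$$

The distribution function $F_{\chi^2_1}$ is strictly increasing on $[0,\infty)$, so minimising $\Psi_{cmh}$ is the same as maximising $T$ over both arguments.

### 2.2 The lower envelope

Fix a feature subset $\mathcal S$, and let $s_j$ be its support in category $j$, written $x_{\mathcal S,j}$ in [1]. Every superset of $\mathcal S$ has its support vector in the box

$$B=\{\mathbf x\in\mathbb Z^k:\ 0\le x_j\le s_j\text{ for all }j\}.$$

All these supersets can therefore be discarded once the *lower envelope*

$$\widetilde\Psi_{cmh}(\mathcal S)=\min_{\mathbf x\in B}\Psi_{cmh}(\mathbf x)$$

exceeds the significance threshold. This minimum over the box is the subject of [1, Theorem 2]. As in [1], we call $\mathcal S$ *potentially prunable* if $s_j\le\min(n_{1,j},n_{2,j})$ for all $j$.

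**Our goal:** *For potentially prunable $\mathcal S$, describe all minimisers of $\Psi_{cmh}$ on $B$, starting from the definitions alone.*

### 2.3 Earlier arguments

The sorting theorem appears in algorithmic form in the preprint [2, Theorem 1] and in structural form in [1, Theorem 2]. The approach was later applied to genomic regions [3].

Closely related results belong to the theory of subset scanning. Neill [7] considers scores that are quasi-convex functions of two additive statistics of a subset, increasing in the first. By adding and removing records, he shows that some prefix in the order of the ratios of the two statistics is optimal. Speakman et al. [8] make such scores additive by fixing a parameter, so that each record is kept or dropped according to the sign of its own term. These results concern subsets, which correspond to the vertices of $B$.

Two of our ingredients come from this line of work. Changing one coordinate is an exchange argument in the spirit of [7], and replacing a square by its tangent is the quadratic case of the linearisation in [8].

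**Our contribution:** *We apply the exchange to an arbitrary optimum in the box, not yet known to be a vertex. One strict inequality then shows both that it is a vertex and that it is a prefix.*

## 3 Our contribution: A one-step proof

Section 3.1 gives the theorem and the idea of its proof. Section 3.2 draws the algorithmic consequence, and Section 3.3 treats arbitrary supports.

### 3.1 The sorting theorem

**Theorem 1** ([1, Theorem 2]) *Let $\mathcal S$ be potentially prunable, and put*

$$\beta^l_j=\frac{n_{2,j}}{n_j}\Big(1-\frac{s_j}{n_j}\Big),\qquad \beta^r_j=\frac{n_{1,j}}{n_j}\Big(1-\frac{s_j}{n_j}\Big).$$

*Let $\pi_l$ and $\pi_r$ be any permutations that sort $\beta^l$ and $\beta^r$, respectively, in non-decreasing order. For every minimiser $\mathbf x^*$ of $\Psi_{cmh}$ on $B$, there are $\pi\in\{\pi_l,\pi_r\}$ and $\kappa\in\{1,\dots,k\}$ such that*

$$x^*_{\pi(i)}=s_{\pi(i)}\quad(i\le\kappa),\qquad x^*_{\pi(i)}=0\quad(i>\kappa).$$

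To see the idea, write the optimal statistic as $N_*^2/D_*$. Suppose that emptying or filling category $j$ changes $N_*$ by $h\ne0$. The denominator then changes by at most $\beta_jh$, whereas optimality requires a change of more than $\tau h$, where $\tau=2D_*/N_*$. A category that is not empty must therefore have $\beta_j<\tau$, and a category that is not full must have $\beta_j>\tau$. Hence the categories below $\tau$ are full and the others are empty.

### 3.2 Computing the lower envelope

Put $w^l_j=\gamma_j$ and $w^r_j=1-\gamma_j$, and read $0/0$ as $0$.

**Corollary 1** *If $\mathcal S$ is potentially prunable, then $\widetilde\Psi_{cmh}(\mathcal S)=1-F_{\chi^2_1}(T_*)$, where*

$$T_*=\max_{\sigma\in\{l,r\}}\ \max_{1\le\kappa\le k}\ \frac{\big(\sum_{i\le\kappa}w^\sigma_{\pi_\sigma(i)}\,s_{\pi_\sigma(i)}\big)^2}{\sum_{i\le\kappa}v_{\pi_\sigma(i)}(s_{\pi_\sigma(i)})}.\tag{1}$$

*This value can be computed in $O(k\log k)$ operations.*

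### 3.3 Arbitrary supports

FACS attempts to prune only potentially prunable subsets. The next result, which is not needed for Theorem 1, lifts that restriction. A category containing only one class contributes nothing to the numerator or the denominator of $T$, so such categories may be deleted first.

**Theorem 2** *Suppose that every category contains both classes, and let $\mathcal S$ be any feature subset. Put $s^l_j=\min(s_j,n_{2,j})$ and $s^r_j=\min(s_j,n_{1,j})$. Then the conclusion of Corollary 1 holds with $s^\sigma_j$ in place of $s_j$, both in the definition of $\beta^\sigma_j$ and in (1).*

In other words, it suffices to truncate the supports before sorting. The result is still the exact minimum over the original box $B$.

## 4 Comparison with earlier proofs

Table 1 compares our proof with that of [1], which is the one complete earlier proof we have examined. It also lists the shorter route that can be assembled from subset scanning, although we have not seen that route written out for the CMH test.

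**Table 1:** How each argument obtains the two halves of the theorem.

| Argument | The optimum is a vertex | The vertex is a prefix |
|---|---|---|
| Proof in [1] | Sign analysis of partial derivatives of two rational functions | Induction on $k$, reduction to three merged categories, and two further cases |
| Subset scanning [7, 8] | A separate reduction, by derivatives or convexity | A general theorem on quasi-convex scores, or an auxiliary maximisation over a parameter |
| This article | Inequality (4) | The same inequality |

The subset scanning route still has two stages. To pass from some optimum to every optimum, with ties ordered arbitrarily, it also needs a discussion of equality cases. In our proof this is automatic, because (4) is strict.

## 5 Conclusions

The sorting theorem of [1] follows from comparing an optimum with the points obtained by emptying or filling one category. The comparison (i) uses no derivatives, induction or convexity theorem, (ii) identifies the cut-off in the sorted list as $2D_*/N_*$, and (iii) extends to all supports. We have not measured whether the extension speeds up mining in practice.

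---

# Supplementary Material

## Proofs of the Theorems and the Corollary

**Theorem 1** *If $\mathcal S$ is potentially prunable, every minimiser $\mathbf x^*$ of $\Psi_{cmh}$ on $B$ agrees with $\mathbf s$ on a non-empty prefix of $\pi_l$ or of $\pi_r$, and vanishes elsewhere.*

**Proof:** If $\mathbf s=\mathbf 0$, any $\kappa$ works, so assume $\mathbf s\ne\mathbf 0$. Whenever $s_j>0$, the hypothesis gives $0<\gamma_j<1$ and $s_j<n_j$.

*Setting up.* For $\mathbf x\in B$, the admissible vectors are those with $\mathbf 0\le\mathbf a\le\mathbf x$. So $T(\mathbf a,\mathbf x)$ is largest at $\mathbf a=\mathbf 0$ or at $\mathbf a=\mathbf x$. In these two cases its numerator is $N(\mathbf x)^2$, where

$$N(\mathbf x)=\sum_jw_jx_j,$$

with $w=(\gamma_j)_j$ or $w=(1-\gamma_j)_j$, respectively. Fix a choice that is best at $\mathbf x^*$. Put $\beta_j=(1-w_j)(1-s_j/n_j)$, so that $\beta$ is $\beta^l$ or $\beta^r$, respectively.

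Write $N_*=N(\mathbf x^*)$ and $D_*=D(\mathbf x^*)$. Both are positive, since the optimal statistic is at least $T(\mathbf 0,\mathbf s)>0$. Optimality gives

$$D(\mathbf x)\ge D_*\big(N(\mathbf x)/N_*\big)^2\qquad\text{for all }\mathbf x\in B.\tag{2}$$

Since $v_j(t)=(1-w_j)(1-t/n_j)\,w_jt$, we also have

$$v_j(t)\ge\beta_jw_jt\quad\text{for }0\le t\le s_j,\qquad\text{with equality at }t=0\text{ and }t=s_j.\tag{3}$$

*The step.* Obtain $\mathbf x$ from $\mathbf x^*$ by moving one coordinate $x^*_j$ to an endpoint $e\in\{0,s_j\}$ with $e\ne x^*_j$. This is possible only if $s_j>0$, so $w_j>0$, and $N$ changes by $h=w_j(e-x^*_j)\ne0$. By (3), $D$ changes by $v_j(e)-v_j(x_j^*)\le\beta_jh$. Combining this with (2), and putting $\tau=2D_*/N_*$, we get

$$\boxed{\,D_*+\beta_jh\ \ge\ D(\mathbf x)\ \ge\ D_*\Big(1+\frac h{N_*}\Big)^2\ >\ D_*+\tau h.\,}\tag{4}$$

Thus $(\beta_j-\tau)h>0$. Taking $e=0$ and $e=s_j$ in turn gives

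$$x^*_j>0\ \Longrightarrow\ \beta_j<\tau,\qquad\qquad x^*_j<s_j\ \Longrightarrow\ \beta_j>\tau.$$

Hence $x^*_j=s_j$ if $\beta_j<\tau$, and $x^*_j=0$ otherwise. The set $\{j:\beta_j<\tau\}$ is a prefix of every ordering that sorts $\beta$, and it is non-empty because $N_*>0$. Take $\kappa$ to be its size. $\square$

**Corollary 1** *If $\mathcal S$ is potentially prunable, formula (1) yields the lower envelope in $O(k\log k)$ operations.*

**Proof:** Each ratio in (1) equals $T(\mathbf 0,\mathbf x)$ or $T(\mathbf x,\mathbf x)$ for some $\mathbf x\in B$, so none exceeds the optimal statistic. By the preceding proof, one of them equals it. After two sorts, running sums give all $2k$ ratios in $O(k)$ further operations. $\square$

**Theorem 2** *If every category contains both classes, formula (1) with the truncated supports $\mathbf s^l$ and $\mathbf s^r$ yields the lower envelope of any feature subset in $O(k\log k)$ operations.*

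**Proof:** Each truncated ratio is an attained value of $T$, because $\mathbf a=\mathbf 0$ is admissible for $\mathbf x\le\mathbf s^l$ and $\mathbf a=\mathbf x$ is admissible for $\mathbf x\le\mathbf s^r$. It remains to show that one of them is optimal. We may assume $\mathbf s\ne\mathbf 0$. The optimal statistic is then positive, as one sees by taking $\mathbf x$ to be a unit vector in $B$.

Let $(\mathbf a^*,\mathbf x^*)$ be optimal. A category with $x^*_j=n_j$ contributes nothing to either sum in $T$, so we may reset it to $a^*_j=x^*_j=0$. Exchanging the two classes preserves $T$, negates $\sum_j(a_j-\gamma_jx_j)$, and exchanges $l$ with $r$. We may therefore assume that this sum is positive at the optimum. Each $a^*_j$ then takes its largest admissible value, and the sum equals $N(\mathbf x^*)$, where now

$$N(\mathbf x)=\sum_jf_j(x_j),\qquad f_j(t)=\min(t,n_{1,j})-\gamma_jt.$$

Inequality (2) holds for this $N$, again by optimality.

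Put $m_j=s^r_j$ and $\beta_j=\gamma_j(1-m_j/n_j)$. The function $f_j$ increases strictly from $0$ on $[0,n_{1,j}]$ and decreases strictly to $0$ on $[n_{1,j},n_j]$. So it is positive on $(0,n_j)$, and $m_j$ is its only maximiser on $[0,s_j]$. In place of (3) we have

$$v_j(t)\ge\beta_jf_j(t)\quad\text{for }0\le t\le s_j,\qquad\text{with equality at }t=0\text{ and }t=m_j.$$

Indeed, for $t\le m_j$ we have $v_j(t)=\gamma_j(1-t/n_j)f_j(t)$. For $m_j<t\le s_j$ we have $m_j=n_{1,j}$ and $f_j(t)=\gamma_j(n_j-t)$, so

$$v_j(t)=(1-\gamma_j)\frac t{n_j}f_j(t)\ge(1-\gamma_j)\gamma_jf_j(t)=\beta_jf_j(t).$$

Now move $x^*_j$ to a different value $e\in\{0,m_j\}$, and put $h=f_j(e)-f_j(x^*_j)$. Inequality (4) applies unchanged, with $h<0$ for $e=0$ and $h>0$ for $e=m_j$. Hence $x^*_j\neq0$ implies $\beta_j<\tau$, and $x^*_j\ne m_j$ implies $\beta_j>\tau$.

As before, $\mathbf x^*$ agrees with $\mathbf s^r$ on a non-empty prefix and vanishes elsewhere, so the optimal statistic is one of the truncated ratios. The operation count is that of Corollary 1. $\square$
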